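# Global Convergence and Optimal Rates for Difference of Convex Programming in the Wasserstein Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wasserstein convex-concave procedure (WCCCP) minimizes a difference of convex (DC) functionals by solving convex problems in the particle positions. For the Maximum Mean Discrepancy (MMD), its known guarantees are almost stationarity and conditional local convergence, while in experiments its outcome depends on the decomposition. We determine what this choice can achieve. For any Gaussian initial measure, we construct a sequence of decompositions with which WCCCP converges to the global minimum, for every smooth kernel, every target and every dimension. The concave parts depend on the objective only through a smoothness constant. The result extends to general smooth linearly convex objectives and, with a modification, to the Energy Distance. We then prove lower bounds valid for all decompositions. For the Gaussian kernel and regular densities, our construction attains the optimal rate in Wasserstein distance. For a Matérn kernel of order $s$ and densities with $m$ derivatives, linear convergence is achievable if and only if $m\ge s-2$, and above this threshold $O(\log\log(1/\varepsilon))$ iterations suffice.

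## 1 Introduction

Many objectives over probability measures are convex along mixtures but not along transport paths. The MMD is the standard example. Algorithms that move particles of fixed weight follow transport paths, so they do not directly benefit from this convexity.

Global guarantees for such algorithms are scarce. Arbel et al. [2] obtain a rate for the MMD flow by assuming that a negative Sobolev norm stays bounded along the trajectory. Unconditional results exploit special structure, such as the Coulomb kernel [3, 4] or spectrally nonnegative interaction energies [6]. For smoother Sobolev kernels, Chizat et al. [4] prove local convergence. For the Energy Distance (ED), Rosenzweig et al. [5] prove convergence provided that moment and density bounds persist. Other works add noise [2], change the weights [7], allow jumps [8], add entropy to the objective [9], or converge up to a residual term [10].

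Bonet, Aubin-Frankowski and Mroueh [1], extending [11], proposed to keep both the objective and the weights, and to exploit a DC decomposition instead. With some decompositions, their algorithm succeeds on examples where gradient descent stalls. They ask how the decomposition affects convergence, whether it can be chosen automatically, and whether a DC Polyak–Łojasiewicz (PL) inequality can give linear rates.

**Contributions.** We address these questions with upper and lower bounds.

- We construct a sequence of decompositions for which WCCCP converges globally on every smooth linearly convex objective (Theorem 1). Each step is a strongly convex problem and decreases the original objective. No assumption is made on the trajectory.
- We show that some adaptation is necessary: for a smooth characteristic kernel, no single differentiable, strongly convex decomposition works for all Gaussian initializations (Proposition 3).
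- We bound the length of a WCCCP step independently of the decomposition. This identifies the optimal Wasserstein rate for the Gaussian kernel and rules out the DC PL inequality for it (Theorem 2). It also gives the exact threshold for linear convergence with Matérn kernels (Theorem 3). In the Euclidean lower bounds of [12, 13], the decomposition is part of the hard instance. Here it may be chosen with full knowledge of the instance.
- For the ED, we obtain global convergence in every dimension, with the exponent that [4] prove locally for the gradient flow (Theorem 4).

These results count iterations. Appendix A discusses the cost of one iteration.

**Notation.** We write $\mathcal P_2(\Omega)$ for the probability measures on $\Omega$ with finite second moment, $W_2$ for the Wasserstein distance, and $T_\#\mu$ for a pushforward. We set $q(x)=|x|^2/2$, and $B_R$ is the centered ball of radius $R$. Positive constants $c,C$ may change from line to line.

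## 2 Background

**Convexity and gradients.** A functional $F$ on $\mathcal P_2(\mathbb R^d)$ lifts to the function $X\mapsto F(\mathrm{Law}\,X)$ on $L^2$ of an atomless probability space. It is *totally convex* if the lift is convex, and *$\alpha$-totally convex* if the lift is $\alpha$-strongly convex. It is *W-differentiable* at $\mu$ if the lift is Fréchet differentiable at $X\sim\mu$. The gradient then has the form $\nabla_WF(\mu)(X)$ [14]. A *DC decomposition* is an identity $F=F^+-F^-$ on all of $\mathcal P_2(\mathbb R^d)$, with $F^\pm$ finite and totally convex.

**Wasserstein CCCP.** We allow one decomposition $F=F_k^+-F_k^-$ per iteration. The scheme of [1] is then
$$
T_{k+1}\in\operatorname*{argmin}_{T\in L^2(\mu_k)}J_k(T):=F_k^+(T_\#\mu_k)-\langle\nabla_WF_k^-(\mu_k),T\rangle_{L^2(\mu_k)},\qquad \mu_{k+1}=(T_{k+1})_\#\mu_k. \tag{1}
$$
Let $T^t=(1-t)\,\mathrm{id}+tT_{k+1}$. As observed in the local analysis of [1], convexity of $F_k^-$ and of $J_k$ gives
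$$
F(T^t_\#\mu_k)-F(\mu_k)\le J_k(T^t)-J_k(\mathrm{id})\le0,\qquad t\in[0,1]. \tag{2}
$$
This remains true if the gradient is replaced by any subgradient and $T_{k+1}$ only satisfies $J_k(T_{k+1})\le J_k(\mathrm{id})$. We call such a sequence, with arbitrary decompositions, an *inexact run*.

**Linearly convex objectives.** We work with the following class.

**Assumption 1.** $F(\mu)=\sup_{u\in\mathcal U}\int u\,d\mu$, where $\sup_{u\in\mathcal U}|u(0)|<\infty$ and each $\nabla u$ is bounded by $L$ and $L$-Lipschitz.

For a kernel with reproducing kernel Hilbert space $\mathcal H$, we have $\mathrm{MMD}(\mu,\nu)=\sup_{\|f\|_{\mathcal H}\le1}\int f\,d(\mu-\nu)$. Call the kernel *smooth* if $\mathcal H$ embeds continuously in $C_b^2(\mathbb R^d)$. The MMD is then bounded by some $D$, and
$$
\tfrac12\mathrm{MMD}^2(\mu,\nu)=\sup_{\|f\|_{\mathcal H}\le D}\Big\{\int f\,d(\mu-\nu)-\tfrac12\|f\|_{\mathcal H}^2\Big\}.
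$$
Hence both the MMD and its square satisfy Assumption 1, with $L$ independent of $\nu$. So does any finite convex loss applied to the means of finitely many $C_b^2$ features.

## 3 A Globally Convergent Wasserstein CCCP

We first construct the decompositions and then analyze the resulting scheme. The proofs are in Appendix B.

### 3.1 A Universal Concave Part

We treat two settings together. Each consists of a domain $\Omega$, a reference measure $\rho$ and a norm on densities.

- **(G)** $\Omega=\mathbb R^d$, $\rho$ is any nondegenerate Gaussian, and $\|p\|=\|p\|_\infty+\|(1+|x|)(|\nabla p|+|\nabla^2p|)\|_\infty$.
- **(U)** $\Omega=[0,1]^d$, $\rho$ is uniform, and $\|p\|=\max_{|\alpha|\le m}\|\partial^\alpha p\|_{L^\infty(\Omega)}$ for a fixed integer $m\ge1$.

For $a,\Lambda\ge1$, define
$$
\mathcal C_a=\{p\rho\in\mathcal P_2(\Omega):\ p\ge1/a,\ \|p\|\le a\},
$$
$$
\mathcal B_\Lambda=\{\phi\in C^1(\mathbb R^d):\ \phi(0)=0,\ |\nabla\phi(0)|\le\Lambda,\ \Lambda^{-1}I\preceq\nabla^2\phi\preceq\Lambda I\},
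$$
where derivatives are distributional. Both sets are convex. The first contains $\rho$ and is compact for locally uniform convergence of densities. The second is compact in $C^1_{\rm loc}$. Caffarelli's regularity theory links them.

**Lemma 1.** *There is a nondecreasing function $\Lambda:[1,\infty)\to[1,\infty)$ with the following property. If $\mu,\mu'\in\mathcal C_a$ and $W_2(\mu,\mu')\le1/\Lambda(a)$, then the Brenier map from $\mu$ to $\mu'$ equals $\nabla\phi$ on $\Omega$ for some $\phi\in\mathcal B_{\Lambda(a)}$. In (U) one can take $\Lambda(a)=C_d\,a^{d+3}$. In (G) the condition on $W_2$ is not needed.*

Enumerate the rational translates and dilates $b_j$ of a nonnegative smooth bump. Let $e_j$ be a positive multiple of $b_j-\int b_j\,d\rho$, scaled so that $\sum_j\|e_j\|^2\le1$. For $f\in L^1(\rho)$, put $\hat f=(\int fe_j\,d\rho)_j$. Then $\|\hat f\|_{\ell^2}\le\|f\|_{L^1(\rho)}$, and a continuous $f$ with $\hat f=0$ is constant on $\Omega$.

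Given a schedule $1\le a_0<a_1<\cdots$, set
$$
\Lambda_k=\Lambda(a_{k+1}),\qquad t_k=\frac1{a_k}-\frac1{a_{k+1}},\qquad \epsilon_k=\frac{t_k}{\max_{\phi\in\mathcal B_{2\Lambda_k}}\|\phi-q\|_{L^1(\rho)}},
$$
and define
$$
R_k(f)=\max_{\eta\in\mathcal C_{a_k}}\int f\,d\eta+\frac{\epsilon_k}2\|\hat f\|_{\ell^2}^2,\qquad
\Psi_k(\mu)=\max_{\phi\in\mathcal B_{2\Lambda_k}}\Big\{\int\phi\,d\mu-R_k(\phi-q)\Big\}. \tag{3}
$$
Our decomposition is
$$
\boxed{\ F_k^+=F+\lambda_k\Psi_k,\qquad F_k^-=\lambda_k\Psi_k,\qquad\lambda_k=4L\Lambda_k.\ } \tag{4}
$$
The functionals $\Psi_k$ depend neither on $F$ nor on the iterates.

**Proposition 1.** *Under Assumption 1, $F_k^+$ and $F_k^-$ are finite, and respectively $L$- and $2L$-totally convex. Moreover $F_k^-$ is W-differentiable at every $\mu\in\mathcal P_2(\Omega)$, and $\nabla_WF_k^-(\mu)=\lambda_k\,\mathrm{id}$ for $\mu\in\mathcal C_{a_k}$.*

The idea is that $\Psi_k(\mu)-\int q\,d\mu$ is a nonnegative penalty that vanishes on $\mathcal C_{a_k}$. It appears in both parts, so the objective is unchanged. Its gradient vanishes at the current iterate, so linearization removes it from the concave part. It therefore remains in the subproblem, where it prevents the density from degenerating. The construction draws on proximal hulls [15] and on exact penalties in DC programming [16], although the latter are added to the objective.

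### 3.2 Global Convergence

A penalty whose curvature is bounded below need not enforce a pointwise constraint on densities. The main step is to show that this one does.

**Proposition 2.** *Under Assumption 1, let $\mu_k\in\mathcal C_{a_k}$. With the decomposition (4), step (1) has a unique solution, $\mu_{k+1}\in\mathcal C_{a_{k+1}}$, and*
$$
F(\mu_{k+1})+\frac{\lambda_k}2W_2^2(\mu_{k+1},\mu_k)\le F(\eta)+\frac{\lambda_k}2W_2^2(\eta,\mu_k)\qquad\forall\eta\in\mathcal C_{a_k}. \tag{5}
$$

When the density is bounded below, a short step along a mixture is also a short step in $W_2$. Convexity along mixtures then gives a rate. In particular, the scheme enforces the kind of Sobolev bound that [2] assume.

**Theorem 1 (Global convergence).** *Let $F$ satisfy Assumption 1 and let $\mu_0\in\mathcal C_{a_0}$, for instance $\mu_0=\rho$. Let $P$ be the Poincaré constant of $\rho$. Then WCCCP with the decomposition (4) satisfies, for all $j<K$ and $\eta\in\mathcal C_{a_j}$,*
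$$
F(\mu_K)-F(\eta)\le\frac{64\,P\,L\,a_K^2\,\Lambda(a_K)}{K-j}. \tag{6}
$$
*With $F_\star=\inf_{\mathcal P_2(\Omega)}F$, the following hold.*

1. *If $a_k\to\infty$ slowly enough that $a_k^2\Lambda(a_k)=o(k)$, then $F(\mu_K)\downarrow F_\star$.*
2. *If $(a_k)$ is bounded and $F_\star$ is attained in $\mathcal C_{a_0}$, then $F(\mu_K)-F_\star=O(1/K)$.*
3. *In (U), the schedule $a_k=a_0(k+1)^{1/(d+6)}$ gives $F(\mu_K)-F_\star=O\big(K^{-1/((d+6)(d+m))}\big)$, with no condition on the minimizers.*

Thus, in setting (G), $\mathrm{MMD}(\mu_K,\nu)\to0$ for every smooth kernel and every $\nu\in\mathcal P_2(\mathbb R^d)$. This covers the Gaussian kernel at any bandwidth, with a Gaussian initialization far from an empirical target. That is the situation in which gradient descent stalls in the experiments of [1].

There is no Euclidean counterpart for non-convex functions. By (2), CCCP never leaves its connected component of a sublevel set, whatever the decompositions.

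### 3.3 Finitely Many Particles

Since (4) is a decomposition on all of $\mathcal P_2(\mathbb R^d)$, it also applies to empirical measures. Step (1) is then a strongly convex problem in $n$ positions, and the weights remain $1/n$.

**Corollary 1.** *In setting (G), use a schedule as in Theorem 1(1). Run WCCCP from $n$-point empirical measures $\mu_0^n$ with $W_2(\mu_0^n,\rho)\to0$. Then $\lim_{n\to\infty}\lim_{K\to\infty}F(\mu_K^n)=F_\star$.*

### 3.4 Comparison with Fixed Decompositions

Our decomposition depends on the iteration and on the reference measure. The next result shows that these two dependences cannot both be removed.

**Proposition 3.** *Let $d=1$ and $\nu=\mathcal N(0,1)$. There is a smooth characteristic kernel such that $F=\frac12\mathrm{MMD}^2(\cdot,\nu)$ has the following property. For every fixed decomposition with $F^-$ W-differentiable and $F^+$ $\alpha$-totally convex for some $\alpha>0$, WCCCP started from $\mathcal N(0,t)$, with $t>0$ small enough, satisfies $F(\mu_k)\ge1/4$ for all $k$.*

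This includes gradient descent with a small constant step $\tau$, for which $F^+=\tau^{-1}\int q\,d\mu$. Theorem 1 gives convergence from each of these initial measures.

## 4 Optimal DC Decompositions for the Maximum Mean Discrepancy

We now ask whether other decompositions could be faster than (4). Unless stated otherwise, we work in setting (U), with $a\ge2$ and $a_k=a(2-2^{-k})$. Constants may depend on $d$, $m$, $a$ and the kernel. We consider the Gaussian kernel $e^{-|x-y|^2/(2h)}$ and the Matérn kernels, for which $\mathcal H=H^s(\mathbb R^d)$, with $s>d/2+2$.

**A bound on the step length.** The second moment is strongly convex along straight particle paths. By (2), the MMD stays small along such a path, so a truncated second moment must stay almost constant. Hence the path is short.

**Lemma 2.** *Let $\nu\in\mathcal P_2([0,1]^d)$ and let $F$ be $\mathrm{MMD}(\cdot,\nu)$ or half its square. For an inexact run, put*
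$$
r=\mathrm{MMD}(\mu_0,\nu),\qquad D_k^2=\int\min(|T_{k+1}(x)-x|,1)^2\,d\mu_k(x).
$$
*For a Matérn kernel, $D_k^2\le Cr$. For the Gaussian kernel, $D_k^2\le CR^{d+2}(r+e^{-cR^2})$ for all large $R$. The constants do not depend on the decompositions.*

**Gaussian kernel.** Here the upper and lower bounds in Wasserstein distance match.

**Theorem 2.** *Let $F=\frac12\mathrm{MMD}^2(\cdot,\nu)$ with the Gaussian kernel, and let $K$ be large.*

1. *For all $\mu_0,\nu\in\mathcal C_a$, WCCCP with (4) satisfies*
$$W_2(\mu_K,\nu)\le C\Big(\frac{\log\log K}{\log K}\Big)^{m+1}.$$
2. *For $\nu=\rho$, there is $\mu_0\in\mathcal C_2$ such that every inexact run satisfies*
$$W_2(\mu_K,\nu)\ge c\Big(\frac{\log\log K}{\log K}\Big)^{m+1},\qquad\mathrm{MMD}(\mu_K,\nu)\ge e^{-C(\log K)^{2m+2}}.$$
*The density of $\mu_0$ tends uniformly to $1$ as $K\to\infty$.*

The DC PL inequality of [1, Appendix C] implies $F(\mu_K)\le\gamma^KF(\mu_0)$ for a fixed $\gamma<1$. By part 2, for this target it fails for every decomposition of the Gaussian MMD, even on arbitrarily small sublevel sets.

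**Matérn kernels.** Linear convergence is now possible, and we locate its threshold. For the upper bounds we apply (4) to the unsquared MMD.

**Theorem 3.** *Let $F=\mathrm{MMD}(\cdot,\nu)$ with a Matérn kernel, and put $\kappa=\frac{s-m-2}{s+m}$. Uniformly over $\mu_0,\nu\in\mathcal C_a$, WCCCP with (4) reaches $F\le\varepsilon$ within*
$$
\begin{cases}O(\log\log(1/\varepsilon))&\text{if }m>s-2,\\ O(\log(1/\varepsilon))&\text{if }m=s-2,\\ O(\varepsilon^{-\kappa})&\text{if }m<s-2\end{cases}
$$
*iterations.*

*If $m<s-2$, then for $\nu=\rho$ and each small $\varepsilon$ there is $\mu_0\in\mathcal C_2$ from which every inexact run, for $F$ or for $F^2/2$, needs at least $c\,\varepsilon^{-\kappa/2}$ iterations. A run for $F$ whose functionals $F_k^-$ are all $\alpha$-totally convex, with $\alpha>0$, needs at least $c\,\alpha\,\varepsilon^{-\kappa}$ iterations.*

So the threshold is sharp among all decompositions, and the exponent $\kappa$ is sharp among uniformly strongly convex ones.

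**Energy distance.** The functional $\mathrm{ED}(\mu,\nu)=-\iint|x-y|\,d(\mu-\nu)(x)\,d(\mu-\nu)(y)$ has a nonsmooth kernel. We move its nonsmooth term to the concave part:
$$
F=\tfrac12\mathrm{ED}(\cdot,\nu),\qquad F_k^-=4L_k\Lambda_k\Psi_k-\tfrac12\mathrm{ED}(\cdot,\mu_k),\qquad F_k^+=F+F_k^-. \tag{7}
$$

**Theorem 4.** *In setting (G) or (U), with any schedule, let $\mu_0\in\mathcal C_{a_0}$ and let $\nu\in\mathcal P_2(\Omega)$ have a bounded Lebesgue density. Put $L_k=Ma_k$, with $M$ large enough in terms of $\rho$ and this bound. Then (7) is a DC decomposition, $F_k^-$ is W-differentiable at $\mu_k$, and (6) holds with $L=L_K$. In particular:*

1. *If $a_k\to\infty$ and $a_k^3\Lambda(a_k)=o(k)$, then $\mathrm{ED}(\mu_K,\nu)\to0$.*
2. *In (U), if $d\ge2$, $(a_k)$ is bounded and $\nu\in\mathcal C_{a_0}$, then $\mathrm{ED}(\mu_K,\nu)=O\big(K^{-(2m+d+1)/(d-1)}\big)$.*

The last exponent is the one in [4, Theorem 1.4], which concerns the gradient flow on the torus started close to the target. No closeness is required here.

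## 5 Conclusion

A suitable choice of DC decompositions is enough to make WCCCP globally convergent, without noise, reweighting or a change of objective. The speed that can be gained this way is limited, because every step decreases the objective along straight particle paths. For the Gaussian and Matérn kernels, our decompositions reach this limit in the senses of Theorems 2 and 3. The main remaining problem is to obtain the same guarantees with a concave part that is cheap to evaluate.

# Appendix

Appendix A discusses limitations, and Appendix B contains the proofs.

## A Limitations

Evaluating $\Psi_k$ requires solving a convex program over functions on $\mathbb R^d$. We do not claim that this is efficient in high dimension, and we report no experiments. The function $\Lambda$ is not explicit in setting (G), and Corollary 1 does not quantify the number of particles. The lower bounds are worst-case over initial measures. Below the threshold of Theorem 3, the optimal exponent among all decompositions is only located in $[\kappa/2,\kappa]$. Proposition 3 does not exclude a fixed decomposition tailored to one initial measure.

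## B Proofs

### B.1 Proof of Lemma 1

We use Caffarelli's interior estimates [17, Chapter 4] in the following form. It follows by applying the $C^{1,\alpha}$ estimate and then the $C^{2,\alpha}$ estimate.

> **(C)** Let $v$ be a convex Alexandrov solution of $\det\nabla^2v=f_1(z)/f_2(\nabla v)$ in a bounded section $Z=\{v<\ell\}$, with $\ell$ affine. Suppose that $\log f_1$ and $\log f_2$ are bounded and Lipschitz on $Z$ and $\partial v(Z)$, respectively. Then $v$ is $C^{2,\alpha}$ inside $Z$. The estimates on $\nabla^2v$ depend only on $d$, these bounds, the inner and outer radii of $Z$, and the distance to $\partial Z$.

A Brenier potential is an Alexandrov solution when the target has a positive density on a convex support [17, Chapter 4].

**Setting (U).** Let $\nabla\phi$ be the Brenier map between the densities $p$ and $p'$, with $\phi(0)=0$. We use the standard reflection argument: extend $p$, $p'$ and $\phi-q$ to $\mathbb R^d$ so that they are even and $2$-periodic in each variable.

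On $(-1,1)^d$ the extended potential is $\phi(|x_1|,\dots,|x_d|)$. This function is convex, because $\nabla\phi\in\Omega$ makes $\phi$ nondecreasing in each variable. The same argument applies around every lattice point, up to an affine term. So the extension is convex on $\mathbb R^d$, and its gradient transports the extended densities.

Next we bound $\delta=\|\nabla\phi-\mathrm{id}\|_\infty\le\sqrt d$, as in [18]. Suppose that $\nabla\phi(x_0)-x_0=\delta'e$, with $|e|=1$ and $\delta'\ge\delta/2$. For $x$ within distance $\delta'/10$ of $x_0+\delta'e/2$, monotonicity gives
$$
\langle\nabla\phi(x)-x,\,x-x_0\rangle\ge\delta'\langle e,x-x_0\rangle-|x-x_0|^2\ge0.04\,\delta'^2 .
$$
Thus $|\nabla\phi-\mathrm{id}|\ge c\delta$ on that ball, and integration gives $\delta^{d+2}\le Ca\,W_2^2(\mu,\mu')$. If $W_2\le1/(C_da^{d+3})$, then $\tau:=a^2\delta$ can be made as small as we wish by choosing $C_d$ large.

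We finish by rescaling, as in [19]. Fix any $x_0$ and put
$$
v(z)=a^4\big[\phi(x_0+a^{-2}z)-\phi(x_0)\big]-a^2x_0\cdot z .
$$
Then $|\nabla v-\mathrm{id}|\le\tau$, so $B_1\subset\{v<1\}\subset B_2$. The functions $\log p$ and $\log p'$ are $\sqrt d\,a^2$-Lipschitz. Hence
$$
\det\nabla^2v=c_0\exp\big(\ell_1(z)-\ell_2(\nabla v)\big),
$$
where the $\ell_i$ are $\sqrt d$-Lipschitz and vanish at $0$. Since $B_{1/2}\subset\partial v(B_1)\subset B_2$, the constant $c_0$ is bounded above and below in terms of $d$.

By (C), $v$ is bounded in $C^{2,\alpha}(B_{1/2})$ by a dimensional constant. Interpolating with $|\nabla v-\mathrm{id}|\le\tau$ gives $|\nabla^2\phi(x_0)-I|\le1/2$ for small $\tau$. Finally $\nabla\phi(0)=0$ by symmetry, so $\phi\in\mathcal B_2$.

**Setting (G).** We adapt the maximum principle of [20, 21]. Write $\mu=e^{-V}$ and $\mu'=e^{-W}$. On $\mathcal C_a$ we have $|\nabla^2\log p|\le2a^4/(1+|x|)$. Hence $\nabla^2V\preceq CI$ everywhere, and $\nabla^2W\succeq cI$ outside a ball $B_{R_0}$. Here $c,C,R_0$ depend only on $a$ and $\rho$.

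Let $\nabla\phi_R$ transport $\mu$ to $\mu'$ conditioned on $B_R$. Then $\phi_R\in C^2(\mathbb R^d)$, and $\nabla\phi_R(x)-Rx/|x|\to0$ as $|x|\to\infty$ [20, 21]. In particular $\nabla\phi_R$ is uniformly continuous.

We claim that $\nabla^2\phi_R\preceq MI$ on $\{|\nabla\phi_R|\le R_0+2\}$ for some $M$, uniformly over $\mu,\mu'\in\mathcal C_a$ and large $R$. Otherwise there are radii $R_n\to\infty$, potentials $\phi_n$, and points $x_n$ in these sets with $|\nabla^2\phi_n(x_n)|\to\infty$. By compactness of $\mathcal C_a$ and stability of optimal transport, a subsequence of the normalized $\phi_n$ converges locally uniformly to a Brenier potential between two elements of $\mathcal C_a$. This limit is finite and superlinear, since both measures have full support. Therefore the $x_n$ are bounded. The sections of $\phi_n$ of height $1$ at $x_n$ lie in a fixed ball and contain a ball of fixed radius around $x_n$. Estimate (C) now gives a contradiction.

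Fix a unit vector $e$. Take $t>0$ so small that $\nabla\phi_R$ oscillates by at most $1$ on balls of radius $t$. The nonnegative function
$$
S(x)=\phi_R(x+te)+\phi_R(x-te)-2\phi_R(x)
$$
tends to $0$ at infinity, so it attains its maximum at some $x_0$. Put $y_0=\nabla\phi_R(x_0)$. The optimality conditions give $\nabla\phi_R(x_0\pm te)=y_0\pm v$ for some vector $v$, and
$$
\nabla^2\phi_R(x_0+te)+\nabla^2\phi_R(x_0-te)\preceq2\nabla^2\phi_R(x_0).
$$
The function $\log\det$ is concave and increasing, and $\log\det\nabla^2\phi_R=W(\nabla\phi_R)-V+\text{const}$. Therefore
$$
W(y_0+v)+W(y_0-v)-2W(y_0)\le V(x_0+te)+V(x_0-te)-2V(x_0)\le Ct^2 .
$$
If $|y_0|>R_0+1$, the left side is at least $c|v|^2$, so $S(x_0)\le2t|v|\le C't^2$. Otherwise the claim gives $S(x_0)\le Mt^2$.

Letting $t\to0$ and then $R\to\infty$ bounds $\nabla^2\phi$ from above. Exchanging $\mu$ and $\mu'$ bounds it from below. Finally,
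$$
|\nabla\phi(0)|\le\int|y|\,d\mu'+\mathrm{Lip}(\nabla\phi)\int|x|\,d\mu,
$$
which is bounded uniformly on $\mathcal C_a$. ∎

### B.2 Proof of Proposition 1

The expression maximized in (3) is continuous in $\phi$ by dominated convergence, so the maximum is attained and finite. Since $\Psi_k$ is a supremum of $\frac1{2\Lambda_k}$-strongly convex potential energies, $F_k^-$ is $2L$-totally convex. Likewise, $F_k^+$ is a supremum of $L$-strongly convex potential energies.

The expression in (3) is concave in $\phi$ and strictly concave in $\hat\phi$. Two maximizers therefore differ by a constant on $\Omega$, and their gradients agree there.

For each random variable $X$, choose a maximizer $\phi_X$. Then $\nabla\phi_X(X)$ is a subgradient of the lift of $\Psi_k$. Let $X_n\to X$ in $L^2$, with $X\in\Omega$ almost surely. Every limit point of $(\phi_{X_n})$ is a maximizer for $X$. The uniform Lipschitz bound on the gradients then gives $\nabla\phi_{X_n}(X_n)\to\nabla\phi_X(X)$ in $L^2$. A convex function with a subgradient selection that is continuous at $X$ is Fréchet differentiable at $X$.

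If $\mu\in\mathcal C_{a_k}$, then $R_k(\phi-q)\ge\int(\phi-q)\,d\mu$, with equality at $\phi=q$. So $q$ is a maximizer, and $\nabla_W\Psi_k(\mu)=\mathrm{id}$. ∎

### B.3 Proof of Proposition 2

We solve an auxiliary problem over densities, and then show that its solution solves (1). We drop the index $k$ from $\lambda,\Lambda,\epsilon,t$ and $R$.

**Step 1: the auxiliary problem.** Let $\mathcal X=\mathcal C_{a_k}\times\{z\in\ell^2:\|z\|_{\ell^2}\le t\}$, with the weak topology on the second factor. For $(\eta,z)\in\mathcal X$, put
$$
\mu_{\eta,z}=\eta+\Big(\sum_jz_je_j\Big)\rho .
$$
We have $\|\sum_jz_je_j\|\le t\le a_{k+1}-a_k$ and $1/a_k-t=1/a_{k+1}$. Hence $\mu_{\eta,z}\in\mathcal C_{a_{k+1}}$. Consider
$$
\min_{(\eta,z)\in\mathcal X}\ F(\mu_{\eta,z})+\frac\lambda2W_2^2(\mu_{\eta,z},\mu_k)+\frac\lambda{2\epsilon}\|z\|_{\ell^2}^2. \tag{8}
$$

Replace $\mathcal U$ by its closed convex hull in $C^1_{\rm loc}$. This set is compact and defines the same $F$. By Kantorovich duality, every $\mu\in\mathcal C_{a_{k+1}}$ satisfies
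$$
\tfrac12W_2^2(\mu,\mu_k)=\max_{\psi\in\Phi}\int(q-\psi)\,d\mu+\int(q-\psi^*)\,d\mu_k,\qquad\psi^*(y)=\sup_{x\in\Omega}\{x\cdot y-\psi(x)\}.
$$
In (G) we take $\Phi=\mathcal B_\Lambda$, which is allowed by Lemma 1. In (U) we take the convex $\sqrt d$-Lipschitz functions on $\Omega$ that vanish at $0$. Both sets are convex and compact.

Problem (8) is thus a min-max problem over the compact convex sets $\mathcal X$ and $\mathcal U\times\Phi$. Its payoff is convex and lower semicontinuous in $(\eta,z)$, and concave and upper semicontinuous in $(u,\psi)$. By Sion's theorem it has a saddle point $((\eta,z),(u,\psi))$. Write $\mu^+=\mu_{\eta,z}$. Then $(\eta,z)$ solves (8), $F(\mu^+)=\int u\,d\mu^+$, and $\nabla\psi$ is the Brenier map from $\mu^+$ to $\mu_k$.

**Step 2: an admissible potential.** Comparing with pairs $(\eta',0)$ in (8) shows that $\mu^+$ satisfies (5). Take $\eta'=\mu_k$ and use that $F$ is $L$-Lipschitz for $W_2$. This gives
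$$
W_2(\mu^+,\mu_k)\le2L/\lambda=1/(2\Lambda).
$$
By Lemma 1, $\psi$ extends to an element of $\mathcal B_\Lambda$. Since $L/\lambda=1/(4\Lambda)$, it follows that
$$
\phi:=\psi-\frac{u-u(0)}\lambda\in\mathcal B_{2\Lambda}.
$$

**Step 3: $\phi$ attains the maximum defining $\Psi_k(\mu^+)$.** For any $\phi'\in\mathcal B_{2\Lambda}$ and $f=\phi'-q$, we have
$$
R(f)=\max_{(\eta',z')\in\mathcal X}\Big\{\int f\,d\mu_{\eta',z'}-\frac{\|z'\|_{\ell^2}^2}{2\epsilon}\Big\}, \tag{9}
$$
because the unconstrained maximizer $z'=\epsilon\hat f$ has norm at most $t$. Therefore
$$
\int\phi'\,d\mu^+-R(\phi'-q)\le\int q\,d\mu^++\frac{\|z\|_{\ell^2}^2}{2\epsilon}.
$$
With $(u,\psi)$ fixed, the payoff equals a constant minus $\lambda$ times the expression in (9) for $f=\phi-q$. The saddle point property says that $(\eta,z)$ maximizes this expression. So the last inequality is an equality for $\phi'=\phi$, which proves the claim.

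**Step 4: optimality in (1).** Both $u$ and $\phi$ are maximizers at $\mu^+$. Hence, for all $\mu\in\mathcal P_2(\mathbb R^d)$,
$$
F_k^+(\mu)-F_k^+(\mu^+)\ge\int(u+\lambda\phi)\,d(\mu-\mu^+)=\lambda\int\psi\,d(\mu-\mu^+).
$$
The map $T=(\nabla\psi)^{-1}$ pushes $\mu_k$ to $\mu^+$, and $T(x)$ is the unique minimizer of $y\mapsto\psi(y)-x\cdot y$. By Proposition 1, $\nabla_WF_k^-(\mu_k)=\lambda\,\mathrm{id}$. So every $S\in L^2(\mu_k)$ satisfies
$$
J_k(S)-J_k(T)\ge\lambda\int\Big(\big[\psi(S(x))-x\cdot S(x)\big]-\big[\psi(T(x))-x\cdot T(x)\big]\Big)\,d\mu_k(x)\ge0,
$$
with equality only if $S=T$. Thus $\mu_{k+1}=\mu^+$. ∎

### B.4 Proof of Theorem 1

For a signed measure $\sigma$ of zero mass, let
$$
\|\sigma\|_{-1}=\sup\Big\{\int g\,d\sigma:\ \int|\nabla g|^2\,d\rho\le1\Big\}.
$$
We use the inequality $W_2(\mu,\mu')\le2\|\mu-\mu'\|_{\dot H^{-1}(\mu)}$ of [22] and the Poincaré inequality. For $\mu,\mu'\in\mathcal C_a$ they give
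$$
W_2^2(\mu,\mu')\le4a\|\mu-\mu'\|_{-1}^2,\qquad\|\mu-\mu'\|_{-1}^2\le2Pa. \tag{10}
$$

By Proposition 2 and induction, $\mu_k\in\mathcal C_{a_k}$ for all $k$. Let $k\ge j$ and $\theta\in[0,1]$, and apply (5) to $(1-\theta)\mu_k+\theta\eta\in\mathcal C_{a_k}$. Convexity of $F$ along mixtures and (10) yield
$$
F(\mu_{k+1})-F(\eta)\le(1-\theta)\big(F(\mu_k)-F(\eta)\big)+2\lambda_ka_k\,\theta^2\,\|\mu_k-\eta\|_{-1}^2. \tag{11}
$$
For $k<K$, the last term is at most $B\theta^2$, where $B=16PLa_K^2\Lambda(a_K)$. This is the usual Frank–Wolfe recursion. Taking $\theta=2/(i+2)$ at step $k=j+i$, induction gives $F(\mu_{j+i})-F(\eta)\le4B/(i+2)$ for $1\le i\le K-j$. This proves (6) and part 2.

Mixtures $r\rho+(1-r)\nu'$, with $0<r<1$ and $\nu'$ a smooth compactly supported density on $\Omega$, belong to $\bigcup_a\mathcal C_a$. They are dense in $\mathcal P_2(\Omega)$. Since $F$ is Lipschitz and $F(\mu_k)$ is nonincreasing by (2), part 1 follows from (6).

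For part 3, take $\nu\in\mathcal P_2([0,1]^d)$ and $r<1/4$. Contract $\nu$ onto $[r,1-r]^d$, mollify at scale $r$, and mix with $\rho$ with weight $r$. The resulting measure is within $Cr$ of $\nu$ in $W_2$, and it lies in $\mathcal C_a$ for $a=Cr^{-d-m}$. With $j=\lfloor K/2\rfloor$, (6) gives
$$
F(\mu_K)-F_\star\le C\big(a_j^{-1/(d+m)}+a_K^{d+5}/K\big).
$$
Substituting the schedule concludes the proof. ∎

### B.5 Proof of Corollary 1

Given $X$, let $\xi(X)$ be the gradient of the lift of $F_k^-$. Minimize $F_k^+(\mathrm{Law}\,Y)-\langle\xi(X),Y\rangle$ over $Y\in L^2$. By strong convexity, the minimizer is unique and is a $1/L$-Lipschitz function of $\xi(X)$. By B.2, $\xi$ is continuous in setting (G).

Since $F_k^+$ is a supremum of convex potential energies, Jensen's inequality shows that $\mathbb E[Y\mid X]$ does at least as well as $Y$. The minimizer is therefore a function of $X$, and it coincides with step (1). Each step is thus continuous for $W_2$.

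For every fixed $K_0$, monotonicity now gives
$$
\limsup_n\lim_KF(\mu_K^n)\le\lim_nF(\mu_{K_0}^n)=F(\mu_{K_0}),
$$
where $(\mu_k)$ starts from $\rho$. Let $K_0\to\infty$ and apply Theorem 1. ∎

### B.6 Proof of Proposition 3

Choose $V\in C_c^\infty(\mathbb R)$ with $V(x)=1+x^2$ on $[-1,1]$ and $\int V\,d\nu=0$. Take the kernel $V(x)V(y)+\delta e^{-(x-y)^2}$, with $\delta>0$ small. It is smooth and characteristic. Writing $v(\mu)=\int V\,d\mu$, we have
$$
F(\mu)=\tfrac12v(\mu)^2+O(\delta),\qquad\nabla_WF(\mu)=u_\mu',\qquad u_\mu''=v(\mu)V''+O(\delta).
$$
Here and below, the implied constants depend only on $V$.

Let $X_0\sim\mathcal N(0,t)$, $X_{k+1}=T_{k+1}(X_k)$ and $\xi_k=\nabla_WF^-(\mu_k)(X_k)$. The optimality condition in (1) reads
$$
\xi_k=\nabla_WF^+(\mu_{k+1})(X_{k+1})=\xi_{k+1}+u_{\mu_{k+1}}'(X_{k+1}). \tag{12}
$$

If $\xi$ is a subgradient at $X$ of a convex lift, then $\mathbb E[\xi X']\le\mathbb E[\xi X]$ for every $X'$ with the law of $X$. So $X$ and $\xi$ are comonotone. Apply this at $X_{k+1}$ to $F^-$ and to $F^+-\alpha\int q\,d\mu$. Let $\Delta$ denote the difference between two sample points, outside a null set. We obtain
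$$
\Delta\xi_{k+1}\,\Delta X_{k+1}\ge0,\qquad\alpha|\Delta X_{k+1}|\le|\Delta\xi_k|. \tag{13}
$$

The gradient of a Fréchet differentiable convex function is continuous. Hence $\xi_0$ tends to a constant in $L^2$ as $t\to0$. For small $t$, there is then an event $A$ of probability at least $1-\delta$ on which $|X_0|\le\delta$ and the oscillation $\operatorname{osc}_A\xi_0$ is at most $\alpha\delta$. Fix $\omega_0\in A$. We prove by induction that
$$
\operatorname{osc}_A\xi_k\le\alpha\delta,\qquad\operatorname{osc}_AX_k\le2\delta,\qquad|X_k(\omega_0)|<\tfrac12 .
$$

Assume this at step $k$. By (13), $\operatorname{osc}_AX_{k+1}\le\delta$. Every point of the segment from $X_k$ to $X_{k+1}$ therefore has oscillation at most $2\delta$ on $A$. If such a point took the value $\pm\frac12$ at $\omega_0$, its objective would be $\frac{25}{32}+O(\delta)$. This contradicts (2), because $F(\mu_0)=\frac12+O(\delta)$. Hence $|X_{k+1}(\omega_0)|<\frac12$.

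It follows that $X_{k+1}(A)\subset[-1,1]$ and $v(\mu_{k+1})\ge1-O(\delta)$. So $u_{\mu_{k+1}}$ is convex on $[-1,1]$. On $A$, the increments of the two terms on the right of (12) then have the same sign. Thus $|\Delta\xi_{k+1}|\le|\Delta\xi_k|$, which completes the induction. In particular, $F(\mu_k)\ge\frac12-O(\delta)\ge\frac14$ for all $k$. ∎

### B.7 Proof of Lemma 2

Let $w\in\mathcal H$ satisfy $\nabla^2w\succeq I$ on a ball $B_R$. Let $\chi$ be the sum of a constant and some $\chi_0\in\mathcal H$, with $\chi\ge0$ everywhere and $\chi\ge1$ outside $B_R$. For all $x,y$,
$$
\tfrac14\min(|x-y|,1)^2\le w(x)+w(y)-2w\big(\tfrac{x+y}2\big)+(4\|w\|_\infty+1)\big(\chi(x)+\chi(y)\big).
$$
Indeed, this follows from strong convexity if $x,y\in B_R$, and otherwise the last term suffices.

Set $y=T_{k+1}(x)$ and integrate against $\mu_k$. By (2), the laws of $x$, $y$ and $(x+y)/2$ are all within MMD $r$ of $\nu$. Therefore
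$$
\tfrac14D_k^2\le4\|w\|_{\mathcal H}\,r+2(4\|w\|_\infty+1)\Big(\|\chi_0\|_{\mathcal H}\,r+\int\chi\,d\nu\Big).
$$

For a Matérn kernel, fix $R=2\sqrt d$. Take $w$ and $1-\chi$ in $C_c^\infty$, with $\chi=0$ on the cube. This gives $D_k^2\le Cr$.

For the Gaussian kernel, let $\gamma$ be the density of $\mathcal N(0,hI)$, so that $\|\gamma*f\|_{\mathcal H}\le C\|f\|_{L^1}$. Take
$$
w(x)=-8R^2e^{-|x|^2/(8R^2)},\qquad\chi=2(1-\gamma*\mathbf 1_{B_R}).
$$
On $B_R$ we have $\nabla^2w\succeq\frac32e^{-1/8}I\succeq I$. For $4R^2>h$, the function $w$ is the convolution of $\gamma$ with a multiple of a Gaussian density, so $\|w\|_{\mathcal H}\le C\|w\|_{L^1}\le CR^{d+2}$. Outside $B_R$, comparison with a half-space gives $\chi\ge1$. Moreover $\|\chi_0\|_{\mathcal H}\le CR^d$, and $\chi\le Ce^{-cR^2}$ on the cube. Substituting these bounds proves the lemma. ∎

We will apply the lemma as follows. If $N\ge1$, $|g|\le C$ and $g$ is $CN$-Lipschitz, then
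$$
\Big|\int g\,d(\mu_K-\mu_0)\Big|\le CN\sum_{k<K}D_k. \tag{14}
$$

### B.8 Proof of Theorem 2

Put $\omega(x)=e^{-|x|^2/(2h)}$. Expanding $e^{x\cdot y/h}$ shows that the functions $\omega(x)x^\alpha/\sqrt{h^{|\alpha|}\alpha!}$ form an orthonormal basis of $\mathcal H$.

**Upper bound.** Let $\sigma$ be the density of $\mu_K-\nu$, so that $\|\sigma\|\le3a$. Let $\Pi$ be the orthogonal projection in $L^2(\Omega)$ onto polynomials of degree at most $N\ge2$ in each variable. By [23], $\|f-\Pi f\|_{L^2}\le CN^{-l}\|f\|_{H^l(\Omega)}$ for integers $l\ge1$.

Let $g$ have zero mean and $\|\nabla g\|_{L^2(\Omega)}\le1$. Then
$$
\int g\sigma=\int(I-\Pi)(g/\omega)\cdot(I-\Pi)(\omega\sigma)+\int\omega\,\Pi(g/\omega)\,\sigma .
$$
The first term is at most $CN^{-m-1}$. Expansion in Legendre polynomials shows that the monomial coefficients of $\Pi(g/\omega)$ are at most $C^N$ in absolute value. Hence $\|\omega\,\Pi(g/\omega)\|_{\mathcal H}\le N^{CN}$, and
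$$
\|\sigma\|_{-1}\le CN^{-m-1}+N^{CN}\,\mathrm{MMD}(\mu_K,\nu).
$$
By (6), the MMD is at most $CK^{-1/2}$. Take $N=\lfloor c\log K/\log\log K\rfloor$ with $c$ small, and apply (10).

**Lower bound.** We match moments, as is classical for Gaussian mixtures [24]. Let $N=\lceil12\log K/\log\log K\rceil$, so that $K\le N^{N/6}$. Fix a nonzero $\beta\in C_c^\infty(0,1)$ with zero integral. For $z\in[-1,1]^{2N}$, put
$$
g_0(t)=\sum_{j=0}^{2N-1}z_j\,\beta(2Nt-j).
$$
Impose the $N$ linear conditions $\int t^ie^{-t^2/(2h)}g_0(t)\,dt=0$ for $0\le i<N$. Choose $z$ to be a vertex of the resulting polytope. At least $N$ of its coordinates equal $\pm1$, so $\int g_0^2\ge c$.

Let $\mu_0=(1+c_1N^{-m}g_0(x_1))\rho$. For a small fixed $c_1$, this measure lies in $\mathcal C_2$. Since the kernel is a product over coordinates,
$$
\mathrm{MMD}^2(\mu_0,\rho)\le\sum_{i\ge N}\frac1{h^i\,i!}\le\frac{e^{1/h}}{h^NN!}.
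$$
Lemma 2 with $R=N$ then gives $D_k\le N^{-N/5}$ for large $N$.

Let $g(x)$ be $g_0(x_1)$ times a fixed smooth cutoff equal to $1$ on the cube. Then $\int g\,d(\mu_0-\rho)\ge cN^{-m}$. By (14), this integral changes by at most $CN^{1-N/30}$ in $K$ steps. Hence
$$
\int g\,d(\mu_K-\rho)\ge cN^{-m}.
$$
As $g$ is $CN$-Lipschitz, we obtain $W_2(\mu_K,\rho)\ge cN^{-m-1}$.

For the MMD bound, fix a Schwartz function of unit integral with Fourier support in $B_1$, and convolve $g$ with its rescaling at scale $1/M$. This changes $g$ by at most $CN/M$ uniformly, and the result has $\mathcal H$-norm at most $Ce^{hM^2/4}$. Taking $M=C'N^{m+1}$ with $C'$ large gives $\mathrm{MMD}(\mu_K,\rho)\ge e^{-CN^{2m+2}}$. ∎

### B.9 Proof of Theorem 3

**An interpolation inequality.** Let $\sigma$ be the difference of two densities in $\mathcal C_b$, extended by zero to $\mathbb R^d$. We claim that, for every $s\ge1$,
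$$
\|\sigma\|_{-1}\le C_b\,\|\sigma\|_{H^{-s}(\mathbb R^d)}^{(m+1)/(m+s)}. \tag{15}
$$

Split $\Omega$ into $2^d$ equal subcubes. For each of them, choose $\zeta\in C_c^\infty$ with unit integral and vanishing moments of orders $1,\dots,m-1$. Choose its support so that, for $t\le1$, convolution with $\zeta_t=t^{-d}\zeta(\cdot/t)$ at points of the subcube only uses values in $\Omega$. Taylor's formula gives $|\sigma-\zeta_t*\sigma|\le Ct^m$ on the subcube. Plancherel's theorem gives $\|\zeta_t*\sigma\|_{L^2}\le Ct^{-s}\|\sigma\|_{H^{-s}}$. Optimizing over $t$, we find
$$
\|\sigma\|_{L^2}\le C\|\sigma\|_{H^{-s}}^{m/(m+s)} .
$$
By the Poincaré inequality, Sobolev extension and interpolation,
$$
\|\sigma\|_{-1}\le C\|\sigma\|_{H^{-1}}\le C\|\sigma\|_{H^{-s}}^{1/s}\|\sigma\|_{L^2}^{1-1/s}.
$$
Combining the last two bounds proves (15).

**Upper bounds.** Put $r_k=\mathrm{MMD}(\mu_k,\nu)$, which is comparable to $\|\mu_k-\nu\|_{H^{-s}}$. Since $2(m+1)/(m+s)=1-\kappa$, inequalities (11) and (15) give a constant $A$ with
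$$
r_{k+1}\le(1-\theta)r_k+A\theta^2r_k^{1-\kappa}\qquad\forall\theta\in[0,1]. \tag{16}
$$
While $r_k>0$, the choice $\theta_k=\min(1,r_k^\kappa/(2A))$ gives $r_{k+1}\le(1-\theta_k/2)r_k$.

- If $\kappa>0$, then $r_k^{-\kappa}$ increases by at least a fixed amount at each step. So $r_k=O(k^{-1/\kappa})$.
- If $\kappa\le0$, then $\theta_k$ is bounded below, because the MMD is bounded. The convergence is linear.
- If $\kappa<0$, taking $\theta=1$ also gives $r_{k+1}\le Ar_k^{1+|\kappa|}$. After a bounded number of steps, the decay is doubly exponential.

**Lower bounds.** Fix an integer $n\ge s$ and a nonzero $\beta=\partial_1^n\beta_0$, with $\beta_0\in C_c^\infty((0,1)^d)$. Put
$$
g(x)=\sum_{j\in\{0,\dots,N-1\}^d}\beta(Nx-j),\qquad\mu_0=(1+c_1N^{-m}g)\rho ,
$$
with $c_1$ small enough that $\mu_0\in\mathcal C_2$. We have $\|g\|_{H^l}\le CN^l$ for $l=\pm n$, and hence for all $|l|\le n$ by interpolation. Thus
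$$
r_0\le CN^{-m-s},\qquad\int g\,d(\mu_0-\rho)\ge cN^{-m}.
$$
Suppose that $\sum_{k<K}D_k\le c_2N^{-m-1}$, with $c_2$ small. By (14), we still have $\int g\,d(\mu_K-\rho)\ge cN^{-m}$. Dividing by $\|g\|_{H^s}$ gives $r_K\ge cN^{-m-s}$. Choose $N$ of order $\varepsilon^{-1/(m+s)}$ so that this bound exceeds $\varepsilon$. A run with $r_K\le\varepsilon$ must therefore have $\sum_{k<K}D_k>c_2N^{-m-1}$.

Lemma 2 gives $\sum_{k<K}D_k\le CKN^{-(m+s)/2}$. Hence $K\ge cN^{(s-m-2)/2}\ge c\,\varepsilon^{-\kappa/2}$.

If each $F_k^-$ is $\alpha$-totally convex, then (2) improves to $\frac\alpha2D_k^2\le r_k-r_{k+1}$. By Cauchy–Schwarz, $\sum_{k<K}D_k\le\sqrt{2Kr_0/\alpha}$. Hence $K\ge c\,\alpha N^{s-m-2}\ge c\,\alpha\,\varepsilon^{-\kappa}$. ∎

### B.10 Proof of Theorem 4

Put $g_\mu(x)=\int|x-y|\,d\mu(y)$ and $\mathcal I(\mu)=\frac12\int g_\mu\,d\mu$. The functional $\mathcal I$ is totally convex. Its lift has the subgradient $\int\frac{X-y}{|X-y|}\,d\mu(y)$ at $X\sim\mu$, with the convention $0/0=0$. By dominated convergence, this selection is continuous at $X$ when $\mu$ is atomless. So $\mathcal I$ is W-differentiable at such $\mu$, with gradient $\nabla g_\mu$.

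If $\mu$ has a bounded density, then $|\nabla g_\mu|\le1$ and $|\nabla^2g_\mu|\le C(1+\|\mu\|_\infty)$. For $d\ge2$ this follows from local integrability of $1/|x|$, and for $d=1$ from $g_\mu''=2\mu$.

Assume inductively that $\mu_k\in\mathcal C_{a_k}$. Put $u_k=g_\nu-g_{\mu_k}$ and $\lambda_k=4L_k\Lambda_k$. For $M$ large, the gradients of $g_{\mu_k}$ and $u_k$ are bounded by $L_k$ and are $L_k$-Lipschitz. Expanding the quadratic form gives
$$
\tfrac12\mathrm{ED}(\mu,\mu_k)=\int g_{\mu_k}\,d\mu-\mathcal I(\mu)-\mathcal I(\mu_k),\qquad F=E_k+\tfrac12\mathrm{ED}(\cdot,\mu_k),
$$
where $E_k(\mu)=F(\mu_k)+\int u_k\,d(\mu-\mu_k)$. Consequently
$$
F_k^+=E_k+\lambda_k\Psi_k,\qquad F_k^-(\mu)=\lambda_k\Psi_k(\mu)+\mathcal I(\mu)-\int g_{\mu_k}\,d\mu+\text{const}.
$$
Both are totally convex, since $\lambda_k\Psi_k$ is $2L_k$-totally convex. Moreover $\nabla_WF_k^-(\mu_k)=\lambda_k\,\mathrm{id}$. The step is therefore exactly that of Proposition 2 for the objective $E_k$. In particular, $\mu_{k+1}\in\mathcal C_{a_{k+1}}$.

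Convexity of $\mathcal I$ and the Hessian bound on $g_{\mu_k}$ give
$$
0\le\tfrac12\mathrm{ED}(\mu,\mu_k)\le\tfrac{L_k}2W_2^2(\mu,\mu_k).
$$
Combining this with (5) for $E_k$, we obtain, for all $\eta\in\mathcal C_{a_k}$,
$$
F(\mu_{k+1})\le E_k(\mu_{k+1})+\frac{\lambda_k}2W_2^2(\mu_{k+1},\mu_k)\le F(\eta)+\frac{\lambda_k}2W_2^2(\eta,\mu_k).
$$
The functional $F$ is convex along mixtures and Lipschitz for $W_2$. The argument of B.4 therefore applies, and it gives (11), (6) and part 1.

For part 2, let $s=(d+1)/2$. The ED is a constant multiple of $\|\mu-\nu\|_{\dot H^{-s}}^2$ (see [5, Lemma 2.1]), so it dominates $c\|\mu-\nu\|_{H^{-s}}^2$. By (11) and (15), the sequence $F(\mu_k)$ satisfies (16) with $\kappa$ replaced by $(s-1)/(m+s)>0$. Hence $F(\mu_K)=O(K^{-(m+s)/(s-1)})$, and $(m+s)/(s-1)=(2m+d+1)/(d-1)$. ∎
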